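\documentclass[a4paper,11pt]{article}
\usepackage[margin=29mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\He}{\mathcal{H}}

\title{A Short Proof of the Chaining Bound\\ for Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the excess risk bound of
Bal\'azs, Gy\"orgy and Szepesv\'ari (2016) for empirical risk minimization with
unbounded losses and hypotheses. We condition on the event that the bound fails
and average a single telescoping sum over that event. The only probabilistic
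tools are Jensen's inequality and an elementary estimate of a moment generating
function. The hypotheses are unchanged, the constants become smaller, and a
small gap in the original count of failure probabilities is closed.
\end{abstract}

\section{Introduction}

This paper simplifies the proof of the main result of
\citet[Theorem~1]{BGS2016}, a high-probability bound on the excess risk of
empirical risk minimization (ERM). The bound has a term of order $1/n$, which
pays for a coarse cover of the hypothesis class, and a truncated entropy
integral of order $1/\sqrt n$, which pays for the finer scales. Neither the loss
nor the hypotheses have to be bounded, and the class may depend on the data.

We prove the whole theorem, including penalties, approximate minimizers, and
both the subexponential and the sub-Gaussian case. The argument consists of one
deterministic inequality and two lemmas of a few lines each. Both lemmas are
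proved here, and none of the cited results is needed.

After fixing notation (Section~\ref{sec:erm}), we review the existing arguments
(Section~\ref{sec:review}) and describe our idea and its sources
(Section~\ref{sec:idea}). Section~\ref{sec:bound} states the theorem and
Section~\ref{sec:proof} proves it.

\subsection{Empirical risk minimization}
\label{sec:erm}

We keep the setting of \citet{BGS2016}. Let $(X,Y)$ and the sample points
$(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with a common law $\mu$ on
$\X\times\R$, and let $\ell:\R\times\R\to[0,\infty)$ be a loss.\footnote{As in
the original paper, measurability is assumed wherever it is needed.}
The \emph{risk} and the \emph{empirical risk} of $f:\X\to\R$ are
\[
  R_\mu(f)\doteq\E[\ell(Y,f(X))],\qquad
  R_n(f)\doteq\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i)).
\]
Fix a minimizer $f_*$ of the risk over a reference class $\F_*$. The
\emph{excess risk} of $f$ is $L(f)\doteq R_\mu(f)-R_\mu(f_*)$, and its empirical
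counterpart is $L_n(f)\doteq R_n(f)-R_n(f_*)$.

Take a class $\F_n$, a penalty $\beta:\F_n\to[0,\infty)$ and a tolerance
$\alpha\ge0$, each possibly data-dependent. We call $f_n\in\F_n$ an
\emph{$(\alpha,\beta)$-ERM estimate} over $\F_n$ if
\begin{equation}
\label{eq:erm}
  R_n(f_n)+\beta(f_n)\le\inf_{f\in\F_n}\{R_n(f)+\beta(f)\}+\alpha .
\end{equation}

\subsection{Limitations of current proofs}
\label{sec:review}

The proof of \citet[Section~4]{BGS2016} has several layers. It starts from two
tail bounds for finite maxima (their Lemmas~8 and~9). Next comes a chaining
theorem for a process that vanishes at one point, proved by distributing the
failure probability over the scales (their Theorem~10). A second theorem handles
uncentered processes (their Theorem~11). It builds an auxiliary process on pairs
of functions with a truncated product metric, checks the hypotheses of the first
theorem for that process, and bounds the entropy of the new space through
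external covers. The application to ERM also needs a bound on the Orlicz norm of
an independent sum (their Lemma~13), which rests on \citet{BK2000}. A bound of
the same type is developed in the thesis of \citet{Balazs2016}, and these tools
are still in use \citep[Lemma~17]{Balazs2026}. We are not aware of a later
simplification.

Distributing the failure probability also causes a difficulty. The theorem is
claimed with probability $1-\gamma$. Three of its hypotheses may each fail with
probability $\gamma/4$, and the coarse cover uses another $\gamma/4$, so nothing
is left for the finer scales. The original argument spends a further $\gamma/8$
on them, and as written it gives probability $1-9\gamma/8$.\footnote{In their
notation, Theorem~11 assumes $\P\{\tau>T\}\le\gamma/2$ and invokes Theorem~10
with $\gamma/2$ in place of $\gamma$, which requires $\P\{\tau>T\}\le\gamma/4$.
Only constants are affected, and our proof shows that their Theorem~1 holds with
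the printed ones.}

One could instead apply a general chaining tail bound
\citep[e.g.,][]{GL2013,Dirksen2015} in each ball of the coarse cover. This moves
the work into the quoted theorem, and the final union bound meets the same
difficulty. We also mention \citet[Lemmas~6 and~7]{LRS2015}, who obtain bounds
of the same two-term shape. Their results concern Rademacher processes with a
quadratic offset and do not cover the present hypotheses.

\subsection{Highlights of the proof}
\label{sec:idea}

Let $A$ be the event that the hypotheses on the sample hold but the conclusion
fails. On $A$ we bound the excess risk by a sum of finite maxima, one for each
scale, and then we take expectations conditionally on $A$. By Jensen's
inequality, conditioning only adds $\ln(1/\P(A))$ to the log-cardinality in the
usual bound for an expected maximum. Since expectations add, the same event
serves all scales, and no failure probability has to be distributed among them.
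If $\P(A)>\gamma/4$, then the mean excess risk on $A$ is at most the claimed
bound, which contradicts the definition of $A$.

Chaining conditionally on an event is a classical device. It builds on an
argument of \citet{Pisier1983} and can be found in \citet[Section~11.1]{LT1991},
\citet[Lemmas~2.3 and~2.4, Theorem~6.8]{Massart2007}, and
\citet[Section~5.6]{Wainwright2019}. The telescoping sum is the usual one
(\citealp{Dudley1967}; \citealp[Section~13.1]{BLM2013}). From \citet{BGS2016} we
take the reduction to the process $rL-L_n$, and the idea of representing each
coarse ball by a point where the mean of this process is largest.

Our contribution is to make these representatives the first level of an ordinary
chain, and to average the uncentered first level and the centered links over the
same failure event. One maximal inequality then treats both. The two
intermediate theorems, the space of pairs and its entropy, the weights on the
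scales, and the Orlicz norm bound for sums are no longer needed.

\section{Excess risk upper bound}
\label{sec:bound}

Write $Z(f,g)\doteq\ell(Y,f(X))-\ell(Y,g(X))$ for the loss increments, and
$\|W\|_{\Psi_q}\doteq\inf\{B>0:\E[e^{|W/B|^q}]\le2\}$ for the Orlicz norm of a
random variable $W$. A \emph{$z$-cover} of a nonempty metric space is a subset
that has a point within distance $z$ of every point of the space. The
\emph{$z$-entropy} is the logarithm of the smallest size of a $z$-cover, and it
is infinite if no finite cover exists.

\begin{theorem}
\label{thm:main}
Let $f_n$ be an $(\alpha,\beta)$-ERM estimate over $\F_n$. Let $\hat\F_n$ be a
possibly data-dependent class, and let $\F$ be a deterministic class with a
metric $\psi$. Fix $\gamma\in(0,1)$ and $r_0\ge0$, put
$\F(r_0)\doteq\{f\in\F:L(f)>r_0/n\}$, and let $\He(z)$ be the $z$-entropy of
$(\F(r_0),\psi)$. Assume the following for some $B_*,T\ge0$, $S\in(0,\infty]$,
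$q\in\{1,2\}$, $r\in(0,1]$, $\theta>0$, and $G:\X\times\R\to[0,\infty)$.
\begin{itemize}
\item[$(C_1)$] $\P\{\hat\F_n\subseteq\F_n\subseteq\F\}\ge1-\gamma/4$.
\item[$(C_2)$]
  $\P\big\{\inf_{f\in\hat\F_n}\{L_n(f)+\beta(f)\}+\alpha\le B_*\big\}
   \ge1-\gamma/4$.
\item[$(C_3)$] Almost surely, $Z(f,g)\le G(X,Y)\,\psi(f,g)$ for all
  $f,g\in\F(r_0)$. Moreover,
  $\P\big\{\E[G(X,Y)]+\frac1n\sum_{i=1}^nG(X_i,Y_i)\le T\big\}\ge1-\gamma/4$.
\item[$(C_4)$] $\|\E[Z(f,g)]-Z(f,g)\|_{\Psi_q}\le S\,\psi(f,g)$ for all
  $f,g\in\F(r_0)$.
\item[$(C_5)$] $\E\big[e^{(rL(f)-Z(f,f_*))/\theta}\big]\le1$ for all
  $f\in\F(r_0)$.
\end{itemize}
Then, for any $\epsilon\ge\delta\ge0$, with probability at least $1-\gamma$,
\begin{equation}
\label{eq:main}
  L(f_n)\le\frac1r\bigg(\theta\,\frac{\He(\epsilon)+\ln\frac4\gamma}{n}
  +\frac{12S}{\sqrt n}\int_\delta^\epsilon
     \Big(2\He(z)+\ln\frac4\gamma\Big)^{1/q}dz
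  +4\delta T+B_*\bigg)+\frac{r_0}{n}.
\end{equation}
For $\delta=\epsilon$, condition $(C_4)$ can be dropped: take $S=\infty$ and
read the integral term as zero.
\end{theorem}

Theorem~1 of \citet{BGS2016} has the same hypotheses. Its bound has $32S$ in
place of $12S$ and $8\delta T$ in place of $4\delta T$, and under the integral
it has $\ln(32\epsilon/(z\gamma))$ in place of $\ln(4/\gamma)$. As
$z\le\epsilon$, Theorem~\ref{thm:main} implies it term by term.

We use the same implicit conventions as the original. The risks of $f_*$ and of
the members of $\F(r_0)$ are finite, so that the conditions make sense. The set
$\F(r_0)$ is nonempty, since otherwise $(C_1)$ alone gives $L(f_n)\le r_0/n$.
Finally, the null set in $(C_3)$ does not depend on $f$ and $g$.\footnote{The
original proof uses this too, and the theorem is false without it. Take the
squared loss, $X$ uniform on $[0,1]$, $Y=1$, $f_*=1$, and let all three classes
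consist of the indicators of finite sets, with the discrete metric. With a
separate null set for each pair, we could take $G=0$, $T=B_*=r_0=0$,
$r=\epsilon=\delta=1$ and any $\theta>0$, although $L(f_n)=1$.}

\section{Proof of the upper bound}
\label{sec:proof}

We first isolate the failure event, then bound the excess risk on it by finitely
many maxima, and finally average. The last step uses Lemma~\ref{lem:max}
(Section~\ref{sec:max}) and Lemma~\ref{lem:mgf} (Appendix~\ref{sec:orlicz}).

\paragraph{The failure event.}
Let $b\ge0$ be the quantity in the large parentheses of \eqref{eq:main}. We may
assume that $b<\infty$. Let $A$ be the event that \eqref{eq:main} fails, the
three events in $(C_1)$--$(C_3)$ occur, and the Lipschitz inequality of $(C_3)$
holds at every sample point. Then \eqref{eq:main} fails with probability at most
$3\gamma/4+\P(A)$, so suppose for a contradiction that $\P(A)>\gamma/4$. On $A$
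we have
\begin{equation}
\label{eq:onA}
  rL(f_n)>b,\qquad f_n\in\F(r_0),\qquad L_n(f_n)\le B_* .
\end{equation}
The first two hold because $L(f_n)>b/r+r_0/n$ and $\F_n\subseteq\F$. The third
follows from \eqref{eq:erm}, $\beta\ge0$, $\hat\F_n\subseteq\F_n$, and $(C_2)$.
We will show that $\E[rL(f_n)\mid A]\le b$.

\paragraph{The chain.}
Fix $\kappa>0$, put $\epsilon_k\doteq2^{1-k}\epsilon$, and let $m\ge0$ be the
least integer with $\epsilon_m\le4\delta+\kappa$. For $1\le k\le m$ we have
$\epsilon_{k+1}=\epsilon_{k-1}/4>\delta$, so the interval
$[\epsilon_{k+1},\epsilon_k]$, of length $\epsilon_k/2>0$, lies in
$[\delta,\epsilon]$. The function $h(z)\doteq2\He(z)+\ln(4/\gamma)>1$ is
nonincreasing, hence
\begin{equation}
\label{eq:integral}
  \sum_{k=1}^m\epsilon_k\,h(\epsilon_k)^{1/q}
  \le2\int_\delta^\epsilon h(z)^{1/q}\,dz .
\end{equation}
For $1\le k\le\max\{m,1\}$, let $V_k$ be a smallest $\epsilon_k$-cover of
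$\F(r_0)$. These sets are finite by $b<\infty$ and \eqref{eq:integral}. In each
closed $\epsilon$-ball of $\F(r_0)$ centered at a point of $V_1$, choose one
function whose excess risk is within $\kappa$ of the infimum over that ball. Let
$V_0$ be the set of chosen functions. All these sets are deterministic, and
their sizes are nondecreasing in $k$.

On $A$, the estimate $f_n$ lies in one of the balls. Let $g_0\in V_0$ be the
function chosen there, and let $g_k$ be a point of $V_k$ nearest to $f_n$ for
$1\le k\le m$. Since $\epsilon_0=2\epsilon$,
\[
  L(g_0)\le L(f_n)+\kappa,\qquad
  \psi(f_n,g_k)\le\epsilon_k\quad(0\le k\le m),
\]
and so $\psi(g_k,g_{k-1})\le3\epsilon_k$. Define
\begin{align*}
  \Gamma(f)&\doteq rL(f)-L_n(f), &
  M_0&\doteq\max_{g\in V_0}\Gamma(g),\\
  \Lambda(f)&\doteq L(f)-L_n(f), &
  M_k&\doteq\max_{\substack{g\in V_k,\ g'\in V_{k-1}\\ \psi(g,g')\le3\epsilon_k}}
            \{\Lambda(g)-\Lambda(g')\}\quad(1\le k\le m).
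\end{align*}
Applying $(C_3)$ to $Z(f,g)$ under $\mu$ and to $Z(g,f)$ at the sample points
shows that, on $A$, $\Lambda(f)-\Lambda(g)\le T\psi(f,g)$ for all
$f,g\in\F(r_0)$. Using \eqref{eq:onA} and $\Gamma=\Lambda-(1-r)L$, and then
telescoping along $g_0,\dots,g_m,f_n$, we obtain on $A$ that
\begin{equation}
\label{eq:chain}
\begin{split}
  rL(f_n)-B_*\le\Gamma(f_n)
  &=\Gamma(g_0)+\Lambda(f_n)-\Lambda(g_0)+(1-r)\big(L(g_0)-L(f_n)\big)\\
  &\le M_0+\sum_{k=1}^mM_k+(4\delta+\kappa)T+\kappa .
\end{split}
\end{equation}

\paragraph{The average over $A$.}
By independence and $(C_5)$, $\E[e^{n\Gamma(g)/\theta}]\le1$ for every
$g\in V_0$. Since $\ln|V_0|\le\He(\epsilon)$ and $\P(A)>\gamma/4$,
Lemma~\ref{lem:max} gives
\begin{equation}
\label{eq:top}
  \E[M_0\mid A]\le\frac\theta n\big(\He(\epsilon)+\ln(4/\gamma)\big).
\end{equation}
Now let $1\le k\le m$. Such a $k$ exists only if $\delta<\epsilon$, and then
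$b<\infty$ forces $S<\infty$. Put $\sigma\doteq3S\epsilon_k$, and let
$\lambda\doteq1/\sqrt n$ if $q=1$ and $\lambda\doteq\sqrt{h(\epsilon_k)/n}$ if
$q=2$. For a pair $(g,g')$ in the definition of $M_k$, the variable
$n(\Lambda(g)-\Lambda(g'))/\sigma$ is a sum of $n$ independent copies of
$(\E[Z(g,g')]-Z(g,g'))/\sigma$, which is centered and has $\Psi_q$-norm at most
one by $(C_4)$. Hence Lemma~\ref{lem:mgf} gives
\[
  \E\big[e^{n\lambda(\Lambda(g)-\Lambda(g'))/\sigma}\big]\le e^{n\lambda^2}.
\]
There are at most $|V_k|^2$ pairs, and $\ln(|V_k|^2/\P(A))\le h(\epsilon_k)$. By
Lemma~\ref{lem:max}, the choice of $\lambda$, and $h>1$,
\begin{equation}
\label{eq:link}
  \E[M_k\mid A]\le\sigma\Big(\lambda+\frac{h(\epsilon_k)}{n\lambda}\Big)
  \le\frac{2\sigma\,h(\epsilon_k)^{1/q}}{\sqrt n}
  =\frac{6S}{\sqrt n}\,\epsilon_k\,h(\epsilon_k)^{1/q}.
\end{equation}
Take the conditional expectation of \eqref{eq:chain} and insert \eqref{eq:top},
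\eqref{eq:link} and \eqref{eq:integral} to get
\[
  \E[rL(f_n)\mid A]\le b+\kappa(T+1).
\]
The event $A$ does not depend on $\kappa$, so $\E[rL(f_n)\mid A]\le b$. This
contradicts the first inequality in \eqref{eq:onA}. If $\delta=\epsilon$, then
$m=0$ and $(C_4)$ was not used. Theorem~\ref{thm:main} is proved. \qed

\subsection{Maxima on an event}
\label{sec:max}

Here is the maximal inequality used in \eqref{eq:top} and \eqref{eq:link}. It is
the conditional form of the familiar bound for an expected maximum
\citep[cf.][Lemma~2.3]{Massart2007}.

\begin{lemma}
\label{lem:max}
Let $t>0$ and $v\ge0$, and let $W_1,\dots,W_N$ be integrable random variables
with $\E[e^{tW_j}]\le e^v$ for all $j$. Then, for every event $A$ with
$\P(A)>0$,
\[
  \E\Big[\max_jW_j\Bigm|A\Big]\le\frac{v+\ln(N/\P(A))}{t}.
\]
\end{lemma}

\begin{proof}
Put $M\doteq\max_jW_j$. By Jensen's inequality,
\[
  e^{t\,\E[M\mid A]}\le\E[e^{tM}\mid A]
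  \le\frac1{\P(A)}\sum_{j=1}^N\E[e^{tW_j}]\le\frac{Ne^v}{\P(A)}.\qedhere
\]
\end{proof}

\section{Conclusion}

We derived the excess risk bound of \citet{BGS2016}, with smaller constants, by
averaging the single inequality \eqref{eq:chain} over the failure event. Since
the hypotheses are the same, Theorem~\ref{thm:main} can replace the original
wherever it is applied.

The tail condition $(C_4)$ enters only through \eqref{eq:link}, which makes the
proof easy to adapt. For example, when $q=1$ we may choose
$\lambda=\min\{1,\sqrt{h(\epsilon_k)/n}\}$ there. The integral term of
\eqref{eq:main} then improves to
$12S\int_\delta^\epsilon\max\{\sqrt{h(z)/n},\,h(z)/n\}\,dz$. Thus, as
Bernstein's inequality suggests, subexponential increments cost no more than
sub-Gaussian ones at the scales where $h(z)\le n$.

\appendix
\section{Exponential moments from Orlicz norms}
\label{sec:orlicz}

The following estimate is standard up to its constant
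\citep[e.g.,][Propositions~2.5.2 and~2.7.1]{Vershynin2018}. We prove it with the
constant used above.

\begin{lemma}
\label{lem:mgf}
Let $q\in\{1,2\}$, $\E[W]=0$ and $\|W\|_{\Psi_q}\le1$. Then
$\E[e^{\lambda W}]\le e^{\lambda^2}$ for $0\le\lambda\le1$. If $q=2$, this holds
for all $\lambda\ge0$.
\end{lemma}

\begin{proof}
By monotone convergence, $\E[e^{|W|^q}]\le2$. For $u\ge0$ we have
$e^u-1-u\le e^{u^q}-1$. Indeed, $u\le u^q$ if $u\ge1$, and
$e^u-1-u\le u^2\le u^q\le e^{u^q}-1$ if $u\le1$. So for $0\le\lambda\le1$ the
exponential series gives
\[
  \E[e^{\lambda W}]\le1+\lambda\E[W]+\lambda^2\,\E\big[e^{|W|}-1-|W|\big]
  \le1+\lambda^2\le e^{\lambda^2}.
\]
If $q=2$ and $\lambda>1$, then $\lambda W\le\lambda^2/4+W^2$ and $\ln2<3/4$ give
$\E[e^{\lambda W}]\le2e^{\lambda^2/4}\le e^{\lambda^2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bal\'azs(2016)]{Balazs2016}
G.~Bal\'azs.
\emph{Convex Regression: Theory, Practice, and Applications}.
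PhD thesis, University of Alberta, 2016.

\bibitem[Bal\'azs(2026)]{Balazs2026}
G.~Bal\'azs.
Near-optimal delta-convex estimation of Lipschitz functions.
\emph{Journal of Machine Learning Research}, 27(134):1--41, 2026.

\bibitem[Bal\'azs et~al.(2016)]{BGS2016}
G.~Bal\'azs, A.~Gy\"orgy, and Cs.~Szepesv\'ari.
Chaining bounds for empirical risk minimization.
arXiv:1609.01872, 2016.

\bibitem[Boucheron et~al.(2013)]{BLM2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Buldygin and Kozachenko(2000)]{BK2000}
V.~V. Buldygin and Yu.~V. Kozachenko.
\emph{Metric Characterization of Random Variables and Random Processes}.
American Mathematical Society, 2000.

\bibitem[Dirksen(2015)]{Dirksen2015}
S.~Dirksen.
Tail bounds via generic chaining.
\emph{Electronic Journal of Probability}, 20(53):1--29, 2015.

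\bibitem[Dudley(1967)]{Dudley1967}
R.~M. Dudley.
The sizes of compact subsets of Hilbert space and continuity of Gaussian
processes.
\emph{Journal of Functional Analysis}, 1(3):290--330, 1967.

\bibitem[Ledoux and Talagrand(1991)]{LT1991}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem[Liang et~al.(2015)]{LRS2015}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: Localization through offset Rademacher complexity.
In \emph{Conference on Learning Theory}, 2015. arXiv:1502.06134.

\bibitem[Massart(2007)]{Massart2007}
P.~Massart.
\emph{Concentration Inequalities and Model Selection}.
Lecture Notes in Mathematics 1896. Springer, 2007.

\bibitem[Pisier(1983)]{Pisier1983}
G.~Pisier.
Some applications of the metric entropy condition to harmonic analysis.
In \emph{Banach Spaces, Harmonic Analysis, and Probability Theory},
Lecture Notes in Mathematics 995, pages 123--154. Springer, 1983.

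\bibitem[van~de Geer and Lederer(2013)]{GL2013}
S.~van~de Geer and J.~Lederer.
The Bernstein--Orlicz norm and deviation inequalities.
\emph{Probability Theory and Related Fields}, 157:225--250, 2013.

\bibitem[Vershynin(2018)]{Vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Wainwright(2019)]{Wainwright2019}
M.~J. Wainwright.
\emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}.
Cambridge University Press, 2019.

\end{thebibliography}

\end{document}
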